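\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\sf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cross}{cr}
\DeclareMathOperator{\back}{back}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Stability for the crossing numbers of $K_{m,n}$ and $K_n$\\ from a semidefinite inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
In this paper, we characterize the good drawings of $K_{m,n}$ and $K_n$ whose number of crossings is asymptotically minimum. This is a stability theorem for the Zarankiewicz and Harary--Hill formulas, which were recently proved by OpenAI.

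For $m\geq 3$ and $n\to\infty$, good drawings of $K_{m,n}$ are asymptotically optimal if and only if their rotations are asymptotically balanced and almost every crossing has the direction predicted by the rotations. The balance condition lives in the small matrix block that Brosch and Polak singled out by experiment in their semidefinite program. Good drawings of $K_n$ are asymptotically optimal if and only if their rotations orient almost every triple consistently, and almost every pair of edges obeys the crossing rule of spherical geometry for these orientations. In particular, almost every set of eight vertices then has the same crossing pairs as a geodesic drawing on the sphere. The proof combines a signature formula for cyclic orders, matrix scaling, and a partition lemma for arbitrary good drawings.

\section{Introduction}

Tur\'an's brick factory problem and its analogue for complete graphs were settled in 2026, when OpenAI \cite{oaibip,oaicomp} proved that
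\[
\cross(K_{m,n})=Z(m,n):=\lfloor\tfrac14(m-1)^2\rfloor\lfloor\tfrac14(n-1)^2\rfloor,\qquad
\cross(K_n)=H(n):=\tfrac14\lfloor\tfrac n2\rfloor\lfloor\tfrac{n-1}2\rfloor\lfloor\tfrac{n-2}2\rfloor\lfloor\tfrac{n-3}2\rfloor.
\]
As for any extremal theorem, one would next like to know what the nearly extremal objects look like. The answer cannot be closeness to one model drawing. Besides the classical constructions, random geodesic drawings on the sphere are asymptotically optimal \cite{moon}, and many further examples are known (see \cite[Section 1.3.1]{salazar}). In this paper, we give local conditions that characterize all asymptotically optimal drawings.

All our drawings are \emph{good}: two edges have at most one common point, which is a common end or a crossing, and no three edges cross in one point. The number of crossings of a drawing $D$ is $\cross(D)$. Asymptotic statements refer to sequences of drawings with $n\to\infty$, where $m\geq3$ may be fixed or may vary arbitrarily. A sequence is \emph{asymptotically optimal} if $\cross(D)=(1+o(1))Z(m,n)$, respectively $\cross(D)=(1+o(1))H(n)$. `Almost all' means all but a fraction $o(1)$.

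Let $Z_m$ be the set of $m$-cycles on $[m]:=\{1,\dots,m\}$. For $\sigma\in Z_m$, define two $m\times m$ matrices with zero diagonal by
\[
S_\sigma(i,k):=1-\frac{2j}{m},\qquad F_\sigma(i,k):=\sgn(m-2j),\qquad\text{where }k=\sigma^j(i),\ 0<j<m.
\]
Both are skew-symmetric and have zero row sums. We use the trace inner product $\langle\cdot,\cdot\rangle$ on matrices, with norm $\|\cdot\|$. Consider a drawing $D$ of $K_{m,n}$ with vertex classes $[m]$ and $\{b_1,\dots,b_n\}$, and let $\gamma(b_p)\in Z_m$ be the clockwise rotation at $b_p$. Put
\[
F_p:=F_{\gamma(b_p)},\qquad S_p:=S_{\gamma(b_p)},\qquad F_D:=\sum_{p=1}^nF_p,\qquad S_D:=\sum_{p=1}^nS_p.
\]
Imagine the edges at $b_p$ leaving at equal angles. Then $F_p(i,k)$ is $1$ if $b_p$ sees $k$ to the right of the edge $b_pi$, and $-1$ if it sees $k$ to the left. Direct all edges towards $[m]$, and for $p\neq q$ define
\[
N_{pq}(i,k):=\begin{cases}
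1&\text{if $b_qk$ crosses $b_pi$ from left to right,}\\
-1&\text{if $b_qk$ crosses $b_pi$ from right to left,}\\
0&\text{if these edges do not cross.}
\end{cases}
\]
A crossing of $b_pi$ and $b_qk$ is \emph{forward at $b_p$} if $N_{pq}(i,k)=F_p(i,k)$, that is, if $b_qk$ crosses towards the side on which $b_p$ sees $k$. Let $\back(D)$ be the number of crossings that fail to be forward at $b_p$ or at $b_q$.

\begin{theorem}\label{thm:bip}
Let $m\geq3$ and $n\to\infty$. A sequence of good drawings $D$ of $K_{m,n}$ is asymptotically optimal if and only if
\[
\|F_D\|=o(mn)\qquad\text{and}\qquad\back(D)=o(m^2n^2).
\]
\end{theorem}

The first condition is the balance condition: for almost all $i,k$, about as many vertices $b_p$ see $k$ to the left of $i$ as to the right.

For the complete graph we can say more. Given a drawing of $K_n$, let $\rho_p$ be the clockwise rotation at the vertex $p$. Put $\chi(p,i,k):=F_{\rho_p}(i,k)$ if $p,i,k$ are distinct, and $\chi(p,i,k):=0$ otherwise.

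\begin{theorem}\label{thm:comp}
Let $n\to\infty$. A sequence of good drawings of $K_n$ is asymptotically optimal if and only if both of the following hold.
\begin{itemize}
\item[(a)] For almost all triples, $\chi(p,i,k)=\chi(i,k,p)=\chi(k,p,i)$.
\item[(b)] For almost all quadruples, the edges $pi$ and $qk$ cross if and only if
\begin{equation}\label{eq:rule}
\chi(p,i,k)=-\chi(p,i,q)=\chi(q,k,p)=-\chi(q,k,i).
\end{equation}
\end{itemize}
\end{theorem}

For points in general position on the sphere, with $\chi$ the sign of the determinant, \eqref{eq:rule} is the condition that two shortest arcs cross. So Theorem~\ref{thm:comp} says that a purely topological drawing can be nearly optimal only by imitating spherical geometry. Corollary~\ref{cor:sphere} makes this precise.

Earlier structural results concern exact optima in special cases, such as the optimal drawings of $K_{5,n}$ for even $n$ \cite{hms} and the optimal two-page drawings of $K_n$ \cite{twopage}. The link between optimal spherical drawings and neighborly polytopes, and its extension to oriented matroids, were observed by Wagner and by Kyn\v{c}l (see \cite[Section 1.3.1]{salazar}). We know of no earlier stability theorem for general good drawings. Our theorems are qualitative. We claim no rate of convergence, and we do not claim that a nearly optimal drawing is close to an exactly optimal one.

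Our starting point is the semidefinite programming approach of De Klerk et al.\ \cite{klerk,regular}, which bounds the crossings between two stars in terms of their rotations. Brosch and Polak \cite{bp} block-diagonalized this program and observed that one block, belonging to the partition $(m-2,1,1)$, gives nearly the full bound. Both $F_\sigma$ and $S_\sigma$ come from this block, and together they give an exact formula. Throughout the paper, let
\[
d:=\lfloor\tfrac14(m-1)^2\rfloor,\qquad\text{so that }m^2/9\leq d\leq m^2/4 .
\]

\begin{proposition}\label{prop:identity}
Every good drawing $D$ of $K_{m,n}$ with $m\geq 3$ satisfies
\[
\cross(D)=\tfrac14n(n-2)d+\tfrac18\langle F_D,S_D\rangle+w(D),\qquad\text{where }\tfrac12\back(D)\leq w(D)\leq2\back(D).
\]
\end{proposition}

The term $\langle F_D,S_D\rangle$ has no evident sign, and the difficulty is to show that it cannot compensate for $w(D)$. We do this in three steps.
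\begin{enumerate}
\item We show that $\frac12\langle F_\sigma,S_\tau\rangle$ is the signature of a nondegenerate form of dimension $d$. The form is a modification of the `rank detector' of \cite{oaibip}.
\item We use matrix scaling to add a signature term to the rank inequality behind \cite{oaibip}. This controls $F_D$, but only if $\cross(D)$ exceeds $Z(m,n)$ by $o(nd)$, whereas we must allow an excess of $o(n^2d)$.
\item We gain the missing factor $n$ from the topology of good drawings. Most vertices $b_p$ fall into boundedly many classes in which any two stars cross at least about $d$ times. Sampling along these classes gives a subdrawing to which the second step applies.
\end{enumerate}

\subsection{Outline of the paper}
Section~\ref{sec:derived} gives consequences of the two theorems and relates them to the semidefinite program. In Section~\ref{sec:count} we prove Proposition~\ref{prop:identity}. Section~\ref{sec:sdp} carries out the first two steps above. Section~\ref{sec:twins} carries out the third and completes the proof of Theorem~\ref{thm:bip}. Finally, in Section~\ref{sec:complete} we prove Theorem~\ref{thm:comp}.

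\section{Derived structural results}\label{sec:derived}

Let $c_{pq}$ be the number of crossings between the edges at $b_p$ and the edges at $b_q$. Let $Q_{\sigma,\tau}$ be the least number of crossings in a drawing of $K_{m,2}$ with rotations $\sigma$ and $\tau$. The bounds in \cite{bp,klerk,regular} rest on the inequality $c_{pq}\geq Q_{\gamma(b_p),\gamma(b_q)}$. A drawing gives a feasible solution $\bar X$ of the semidefinite program as follows: let $x_\sigma$ be the fraction of the $b_p$ with rotation $\sigma$, and average $xx\T$ over relabellings of $[m]$ and inversion. The special block of \cite{bp} is $U_\lambda\T\bar XU_\lambda$ with $\lambda=(m-2,1,1)$. By \cite[Section 4]{bp}, column $j$ of $U_\lambda$, for $1\leq j\leq\lfloor\frac{m-1}2\rfloor$, is
\[
\sigma\mapsto g(1,m-1)+g(m-1,m)+g(m,1),\qquad g(i,k):=1_{k=\sigma^j(i)}-1_{i=\sigma^j(k)} .
\]
On nearly optimal drawings, the pairwise bound loses nothing and the block degenerates in the direction of the all-ones vector $\mathbf 1$.

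\begin{corollary}\label{cor:sdp}
For asymptotically optimal good drawings of $K_{m,n}$,
\[
\sum_{p\neq q}\big(c_{pq}-Q_{\gamma(b_p),\gamma(b_q)}\big)=o(m^2n^2)\qquad\text{and}\qquad\mathbf 1\T U_\lambda\T\bar XU_\lambda\mathbf 1=o(1).
\]
\end{corollary}
\begin{proof}
Equation \eqref{eq:pair} below, applied to $K_{m,2}$, gives $Q_{\sigma,\tau}\geq\frac d2+\frac14\langle F_\sigma,S_\tau\rangle$. Applied to $D$, it then bounds the sum by $2w(D)\leq4\back(D)$. Next, $U_\lambda\mathbf 1$ is the vector $\sigma\mapsto F_\sigma(1,m-1)+F_\sigma(m-1,m)+F_\sigma(m,1)$. So the second quantity is the mean of $n^{-2}(F_D(i,k)+F_D(k,l)+F_D(l,i))^2$ over distinct $i,k,l$. As $F_D$ has zero row sums, this mean is $3\|F_D\|^2/((m-1)(m-2)n^2)$. Now apply Theorem~\ref{thm:bip}.
\end{proof}

In general, the rotations of a drawing of $K_{m,n}$ do not determine which edges cross. Near the optimum they almost do.

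\begin{corollary}\label{cor:rot}
Let $m,n\to\infty$, and let $D$ and $D'$ be asymptotically optimal good drawings of $K_{m,n}$ with the same rotation at every vertex. Then only $o(m^2n^2)$ pairs of edges cross in exactly one of $D$ and $D'$.
\end{corollary}
\begin{proof}
Given $p,q$, put $e_i:=F_{\gamma(i)}(p,q)$, where $\gamma(i)\in Z_n$ is the rotation at $i\in[m]$. Reversing both edges preserves the sign of a crossing. So Theorem~\ref{thm:bip}, applied to both vertex classes, shows that almost all crossings satisfy
\begin{equation}\label{eq:four}
N_{pq}(i,k)=F_p(i,k)=e_i=e_k,
\end{equation}
and that for almost all $p,q$, each of the values $\pm1$ is taken by $(\frac12+o(1))m$ of the $e_l$. Hence for almost all $(p,q,i,k)$ there is an $l\notin\{i,k\}$ with $e_l=-e_i$ such that, in both drawings, all crossings of the $K_{3,2}$ on $\{i,k,l,b_p,b_q\}$ obey \eqref{eq:four}.

Suppose that $b_pi$ and $b_qk$ cross in one of the drawings. Then \eqref{eq:four} excludes any other crossing of this $K_{3,2}$ in either drawing. So in both drawings $N_{pq}(i,k)=\langle N_{pq},T_{ikl}\rangle$, with $T_{ikl}$ as in Section~\ref{sec:prelim}. By \eqref{eq:skew} this number depends only on the rotations.
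\end{proof}

Arroyo, McQuillan, Richter and Salazar \cite{amrs} call a drawing of $K_n$ \emph{convex} if every triangle has a closed side that contains, with any two vertices, the edge joining them. They suggested that optimal drawings are convex. We obtain a robust asymptotic version of this.

\begin{corollary}\label{cor:sphere}
Fix $s\geq 5$. In asymptotically optimal good drawings of $K_n$, almost all sets $A$ of $s$ vertices have the following properties.
\begin{itemize}
\item[(i)] On $A$, the map $\chi$ is the chirotope of a uniform oriented matroid of rank $3$, and the crossing pairs are given by \eqref{eq:rule}.
\item[(ii)] If $s\leq8$, the subdrawing on $A$ has the same crossing pairs as a drawing by shortest arcs on the sphere.
\item[(iii)] The subdrawing on $A$ is convex.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:comp}, on almost all $A$ the map $\chi$ is alternating, is nonzero on distinct triples, and gives the crossing pairs by \eqref{eq:rule}. For fixed $p$, the numbers $\chi(p,i,k)$ are the signs of the $2\times2$ determinants of equally spaced vectors in the plane. So the three-term Grassmann--Pl\"ucker relations hold, which proves (i) by \cite[Theorem 3.6.2]{om}. Uniform oriented matroids of rank $3$ on at most eight elements are realizable \cite{gp}, which gives (ii).

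Drawings by shortest arcs are convex. Convexity depends only on the crossing pairs, since two vertices are on the same side of a triangle exactly when their edge crosses it an even number of times. So almost all subdrawings on five vertices are convex. A drawing is convex if all its subdrawings on five vertices are \cite[Lemma 2.8]{amrs}, and (iii) follows.
\end{proof}

\section{Counting crossings with the rotations}\label{sec:count}

\subsection{Preliminaries on cyclic orders}\label{sec:prelim}

For $m\times m$ matrices, write $X\equiv Y$ if there are numbers $y_i,z_k$ with $X(i,k)-Y(i,k)=y_i+z_k$ for all $i\neq k$. In that case $\langle X,G\rangle=\langle Y,G\rangle$ for every $G$ with zero diagonal and zero row and column sums.

Let $\psi(x):=1-2\{x\}$, where $\{x\}$ is the fractional part. For distinct $\theta_1,\dots,\theta_m\in[0,1)$ and $i\neq k$ we have $\psi(\theta_k-\theta_i)=\sgn(\theta_k-\theta_i)-2(\theta_k-\theta_i)$. If these points have cyclic order $\sigma$, then comparison with equally spaced points gives
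\begin{equation}\label{eq:saw}
S_\sigma\equiv\big(\psi(\theta_k-\theta_i)\big)_{i,k}\equiv\big(\sgn(\theta_k-\theta_i)\big)_{i,k}.
\end{equation}
In particular, if $\prec$ is a linear order obtained by cutting $\sigma$, then
\begin{equation}\label{eq:cut}
\tfrac12S_\sigma\equiv(1_{i\prec k})_{i,k}\equiv(-1_{k\prec i})_{i,k}.
\end{equation}
For distinct $i,k,l$, let $[i,k,l]_\sigma$ be $1$ if they occur in this cyclic order in $\sigma$, and $-1$ otherwise. Let $T_{ikl}$ be the skew-symmetric matrix with entry $1$ at $(i,k),(k,l),(l,i)$, entry $-1$ at the transposed positions, and $0$ elsewhere. Directly from the definitions,
\begin{align}
\tfrac12\langle T_{ikl},S_\sigma\rangle&=S_\sigma(i,k)+S_\sigma(k,l)+S_\sigma(l,i)=[i,k,l]_\sigma,\label{eq:orient}\\
\langle F_\sigma,S_\sigma\rangle&=\sum_{i,k}|S_\sigma(i,k)|=\sum_{j=1}^{m-1}|m-2j|=2d.\label{eq:norm}
\end{align}

\begin{lemma}\label{lem:FS}
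For each $\sigma\in Z_m$ there are $\tau,\tau'\in Z_m$ with $F_\sigma\equiv2S_\sigma-\frac12S_\tau-\frac12S_{\tau'}$.
\end{lemma}
\begin{proof}
If $2x$ is not an integer, then $2\psi(x)-\psi(2x)=\sgn\psi(x)$. Take equally spaced points of $\R/\mathbb Z$ in the cyclic order $\sigma$, and perturb them by a small generic vector to obtain $\theta_1,\dots,\theta_m$. By \eqref{eq:saw}, $(\sgn\psi(\theta_k-\theta_i))_{i,k}\equiv2S_\sigma-S_\tau$, where $\tau$ is the cyclic order of the points $2\theta_i$. Do the same with the opposite perturbation. Off the diagonal, the mean of the two sign matrices is $F_\sigma$.
\end{proof}

\subsection{Signed crossings}

Fix a good drawing $D$ of $K_{m,n}$ and put $N_{pp}:=\frac12S_p$. Then $N_{qp}=-N_{pq}\T$ for all $p,q$. Label $[m]$ so that $\gamma(b_n)=(1\,2\,\dots\,m)$, and define
\begin{equation}\label{eq:X}
X_n(i,k):=\tfrac14\sgn(k-i),\qquad X_p(i,k):=N_{pn}(i,k)-N_{pn}(1,k)-\tfrac14\sgn(k-i)\quad(p\neq n).
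\end{equation}
The next lemma is the additive block relation of \cite{oaibip}, whose idea goes back to Tutte \cite{tutte}. We include a proof to fix the signs.

\begin{lemma}\label{lem:additive}
$N_{pq}\equiv X_p-X_q\T$ for all $p,q\in[n]$.
\end{lemma}
\begin{proof}
Draw a second copy of $K_{m,n}$ close to $D$. Put the copy of $b_q$ in one of the angles at $b_q$, which cuts $\gamma(b_q)$ into a linear order $\prec$. The copy of $b_qk$ runs clockwise around $b_q$ until it reaches $b_qk$, follows that edge, and is joined near $k$ to the copy of $k$.

Let $N'_{pq}(i,k)$ be the signed number of crossings of $b_pi$ by the copy of $b_qk$. For $i\neq k$ it equals $N_{pq}(i,k)$ if $p\neq q$, and $1_{i\prec k}$ if $p=q$. So $N'_{pq}\equiv N_{pq}$ by \eqref{eq:cut}. Two closed curves in the plane have signed intersection number zero. Apply this to the closed walk $b_p,i,b_n,1$ and the copy of $b_q,k,b_n,1$. It shows that $Y:=N'_{pq}-N'_{pn}-N'_{nq}+N'_{nn}$ satisfies $Y(i,k)=Y(i,1)+Y(1,k)-Y(1,1)$. Hence $N_{pq}\equiv N_{pn}+N_{nq}-N_{nn}$. Since $X_p\equiv N_{pn}-\frac12N_{nn}$ for all $p$, the lemma follows.
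\end{proof}

In particular,
\begin{equation}\label{eq:sym}
N_{pq}-N_{pq}\T=N_{pq}+N_{qp}\equiv\tfrac12(S_p+S_q).
\end{equation}
So every skew-symmetric $G$ with zero row sums satisfies
\begin{equation}\label{eq:skew}
\langle N_{pq},G\rangle=\tfrac14\langle S_p+S_q,G\rangle.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
For $p\neq q$ put $w_{pq}:=c_{pq}-\langle N_{pq},F_p\rangle$. A crossing between the two stars contributes $0$ to $w_{pq}$ if it is forward at $b_p$, and $1$ or $2$ otherwise. By \eqref{eq:skew} and \eqref{eq:norm},
\begin{equation}\label{eq:pair}
c_{pq}=\tfrac12d+\tfrac14\langle F_p,S_q\rangle+w_{pq}.
\end{equation}
Sum over all ordered pairs, use $\sum_{p\neq q}\langle F_p,S_q\rangle=\langle F_D,S_D\rangle-2nd$, and put $w(D):=\frac12\sum_{p\neq q}w_{pq}$.
\end{proof}

\section{A semidefinite inequality}\label{sec:sdp}

The aim of this section is the following inequality.

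\begin{theorem}\label{thm:finite}
Let $D$ be a good drawing of $K_{m,n}$ with $m\geq3$, and put $\Delta(D):=2\cross(D)-\frac12n(n-2)d$. Then $\Delta(D)\geq0$, and for all $\tau\in Z_m$,
\[
\tfrac12|\langle F_D,S_\tau\rangle|\leq\Delta(D)+\sqrt{2d\,\Delta(D)}.
\]
\end{theorem}

The \emph{signature} $\sig B$ of a real symmetric form $B$ is the number of its positive eigenvalues minus the number of its negative eigenvalues.

\subsection{The signature of a rotation}

Fix $\tau\in Z_m$, and choose distinct reals $t_1,\dots,t_m$ whose increasing order, read cyclically, is $\tau$. Put $a_i:=\prod_{l\neq i}(t_i-t_l)^{-1}$. By Lagrange interpolation, $\sum_ia_if(t_i)=0$ for every polynomial $f$ of degree at most $m-2$.

Let $r:=\lfloor\frac{m-1}2\rfloor$ and $r':=\lfloor\frac m2\rfloor$, so that $r+r'=m-1$ and $rr'=d$. Let $V$ be the $d$-dimensional space of real polynomials $P(x,y)$ of degree less than $r$ in $x$ and less than $r'$ in $y$. For an $m\times m$ matrix $X$, define a bilinear form on $V$ by
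\[
\Phi(X)(P,P'):=\sum_{i,k}X(i,k)\,a_ia_k(t_i-t_k)P(t_i,t_k)P'(t_k,t_i).
\]
For odd $m$, and with $P'(t_i,t_k)$ as last factor, this is the map of \cite{oaibip}. Exchanging the arguments of $P'$ is what produces the signature formula below.

The polynomial $(x-y)P(x,y)P'(y,x)$ vanishes for $x=y$ and has degree at most $m-2$ in each variable. So $X\equiv Y$ implies $\Phi(X)=\Phi(Y)$. Moreover,
\begin{equation}\label{eq:Phi}
\Phi(X)\T=\Phi(-X\T),\qquad\rank\Phi(X)\leq\text{number of nonzero entries of }X.
\end{equation}
In particular $B_\sigma:=\Phi(\frac12S_\sigma)$ is symmetric, and $B_{\sigma^{-1}}=-B_\sigma$.

\begin{proposition}\label{prop:sig}
For every $\sigma\in Z_m$, the form $B_\sigma$ is nondegenerate and $\sig B_\sigma=\frac12\langle F_\sigma,S_\tau\rangle$.
\end{proposition}
\begin{proof}
We compare $\sigma=(u\,v\,z_1\dots z_{m-2})$ with $\sigma'=(v\,u\,z_1\dots z_{m-2})$. Let $W:=\{P\in V: P(t_u,t_v)=0\}$. By \eqref{eq:cut}, $S_\sigma-S_{\sigma'}$ is equivalent to a matrix supported on $(u,v)$ and $(v,u)$. So $B_\sigma$ and $B_{\sigma'}$ have the same restriction to $W$.

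Put $z:=z_r$, $Y:=\{z_1,\dots,z_{r-1}\}$, $Y':=\{z_{r+1},\dots,z_{m-2}\}$, and
\[
P_0(x,y):=\prod_{l\in Y}(x-t_l)\prod_{l\in Y'}(y-t_l)\in V.
\]
Cut $\sigma$ into the linear order $z\prec Y'\prec u\prec v\prec Y$. By \eqref{eq:cut}, after adding $1$ to column $z$, the matrix $\frac12S_\sigma$ is equivalent to the matrix with entry $-1$ at the positions $(i,k)$ with $z\prec k\prec i$, and $0$ elsewhere. The only such position with $i\notin Y$ and $k\notin Y'$ is $(v,u)$. Hence for all $P\in V$,
\[
B_\sigma(P_0,P)=a_ua_v(t_u-t_v)P_0(t_v,t_u)P(t_u,t_v),\quad\text{and so}\quad
B_\sigma(P_0,P_0)=\frac1{(t_v-t_u)(t_z-t_u)(t_z-t_v)}.
\]
Thus $B_\sigma$ is the orthogonal sum of its restriction to $W$ and a one-dimensional form of sign $[u,v,z]_\tau$.

Now apply the same argument to $\sigma'^{-1}=(u\,v\,z_{m-2}\dots z_1)$. It shows that $B_{\sigma'}$ is the orthogonal sum of its restriction to $W$ and a one-dimensional form of sign $-[u,v,z']_\tau$, where $z':=z_{r'}$. So the two forms have the same nullity, and
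\[
\sig B_\sigma-\sig B_{\sigma'}=[u,v,z]_\tau+[u,v,z']_\tau.
\]
On the other hand, $F_\sigma-F_{\sigma'}$ has entry $2$ at $(u,v)$, and entry $\sgn(m-2j)-\sgn(m-2j-2)=1_{j=r}+1_{j=r'}$ at $(v,z_j)$ and at $(z_j,u)$. So $F_\sigma-F_{\sigma'}=T_{uvz}+T_{uvz'}$.

By \eqref{eq:orient}, the number $\sig B_\sigma-\frac12\langle F_\sigma,S_\tau\rangle$ is therefore unchanged when two neighbours in $\sigma$ are swapped. Such swaps connect $Z_m$, so this number and the nullity of $B_\sigma$ are independent of $\sigma$. The number changes sign under $\sigma\mapsto\sigma^{-1}$, so it is zero. Finally, $\sig B_\tau=d=\dim V$ by \eqref{eq:norm}, so the nullity is zero too.
\end{proof}

\subsection{Bounding signatures by ranks}

We bound ranks from below by squared Frobenius norms, after a change of coordinates that balances the configuration. This scaling method is that of Kempf and Ness \cite{kn} and Forster \cite{forster}; see \cite{dgos} for its use on block matrices. Here the change of coordinates has to preserve an indefinite form. The assertion $\Delta\geq0$ below also follows from the subspace inequality of \cite{oaibip}.

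\begin{proposition}\label{prop:scaling}
Let $R$ be a real symmetric $2d\times2d$ matrix with $R^2=I$ and $\tr R=0$. Let $M_1,\dots,M_n$ be real $2d\times d$ matrices such that each $M_p\T RM_p$ is invertible, with signature $s_p$. Put
\[
\Delta:=\sum_{p,q=1}^n\rank(M_q\T RM_p)-\tfrac12n^2d.
\]
Then $\Delta\geq0$ and $\big|\sum_ps_p\big|\leq\Delta+\sqrt{2d\Delta}$.
\end{proposition}
\begin{proof}
Let $g$ belong to the group $\mathcal G:=\{g: g\T Rg=R\}$. Let the columns of $O_p$ form an orthonormal basis of the column space of $gM_p$. Consider the positive semidefinite matrix $A:=\sum_pO_pO_p\T$, and put $A_\pm:=\frac12(A\pm RAR)$.

The matrix $O_q\T RO_p$ has the same rank as $M_q\T RM_p$, and its singular values are at most $1$. So this rank is at least $\|O_q\T RO_p\|^2$. For $p=q$, its eigenvalues $\mu_{p1},\dots,\mu_{pd}$ are nonzero and their signs sum to $s_p$. Put $\mu:=\sum_{p,j}\mu_{pj}$ and $\nu:=\sum_{p,j}(1-\mu_{pj}^2)$. Then $|\sum_ps_p-\mu|\leq\nu$, and
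\[
\Delta+\tfrac12n^2d\geq\nu+\sum_{p,q}\|O_q\T RO_p\|^2=\nu+\tr(ARAR)=\nu+\|A_+\|^2-\|A_-\|^2.
\]
We have $\langle I,R\rangle=0$ and $\|I\|^2=\|R\|^2=2d$, while $\langle A_+,I\rangle=nd$ and $\langle A_+,R\rangle=\mu$. So $\|A_+\|^2\geq\frac12n^2d+\mu^2/(2d)$, and therefore
\[
\nu+\frac{\mu^2}{2d}\leq\Delta+\|A_-\|^2.
\]
It remains to show that $\|A_-\|$ can be made arbitrarily small by the choice of $g$.

Define $\Psi(g):=\sum_p\log\det(M_p\T g\T gM_p)$. Since $|\det(O_p\T RO_p)|\leq1$, we have $\Psi(g)\geq\sum_p\log|\det(M_p\T RM_p)|$. So $\Psi$ is bounded below on $\mathcal G$. Suppose that $\|A_-\|\geq c>0$ for all $g\in\mathcal G$. The matrix $Y:=-A_-/\|A_-\|$ is symmetric and anticommutes with $R$, so $e^{tY}\in\mathcal G$. For $0\leq t\leq1$,
\[
\Psi(e^{tY}g)-\Psi(g)=\sum_p\log\det(O_p\T e^{2tY}O_p)=-2t\|A_-\|+O(t^2).
\]
The implied constant is independent of $g$, because $Y$ and the $O_p$ range over compact sets. So for a fixed small $t$, we can decrease $\Psi$ by a fixed amount starting from any $g$. This contradicts the lower bound on $\Psi$.
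\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $H_p$ be the matrix of $\Phi(X_p)$ in a basis of $V$, and take
\[
R=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad M_p=\begin{pmatrix}I\\H_p\end{pmatrix}.
\]
By Lemma~\ref{lem:additive} and \eqref{eq:Phi}, $M_q\T RM_p=H_p+H_q\T$ is the matrix of $\Phi(N_{pq})$. For $p\neq q$ its rank is at most $c_{pq}$. For $p=q$ it is invertible with signature $\frac12\langle F_p,S_\tau\rangle$, by Proposition~\ref{prop:sig}. So Proposition~\ref{prop:scaling} applies, with $\Delta\leq2\cross(D)+nd-\frac12n^2d=\Delta(D)$.
\end{proof}

\begin{remark}\label{rem:example}
In Proposition~\ref{prop:scaling}, $\Delta=o(n^2d)$ does not imply $\sum_ps_p=o(nd)$. Let $C$ be the weighted shift $e_1\mapsto e_2$, $e_2\mapsto\sqrt2e_3$, $e_3\mapsto0$, so that $C\T C-CC\T=\mathrm{diag}(1,1,-2)$. Let $C_p$ act as $C$ on the $p$-th factor of $W=(\R^3)^{\otimes n}$. Put $M_p(u,v):=(u,C_pu,v,C_pv)$, and let $R$ exchange the two middle coordinates of $W^4$. Then $M_q\T RM_p$ has an identity block with Schur complement $C_q\T C_p-C_pC_q\T$, which vanishes for $p\neq q$. Take the direct sum with the same construction for $C\T$ and $-R$. The result has $d=4\dim W$, $\Delta=nd/2$ and $\sum_ps_p=nd/6$. This is why the next section uses the drawing a second time.
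\end{remark}

\section{Twin classes}\label{sec:twins}

By \eqref{eq:pair}, two stars with the same rotation cross at least $d$ times. There are $(m-1)!$ rotations, but we show that an approximate version of this fact needs only a number of classes that is independent of $m$.

\begin{proposition}\label{prop:twins}
For every $\eps\in(0,1)$ there is a $K$ with the following property. In every good drawing of $K_{m,n}$ with $m\geq3$, all but at most $\eps n$ of the indices $p\in[n]$ can be partitioned into at most $K$ classes, such that $c_{pq}\geq(1-\eps)d$ for any distinct $p,q$ in the same class.
\end{proposition}

We call these the \emph{twin classes}. No assumption is made on the number of crossings.

\subsection{Constructing the classes}

Let $X$ be the $mn\times m$ matrix obtained by stacking the matrices $X_p$ of \eqref{eq:X}. Its rows are indexed by the pairs $(p,i)$. Its entries are multiples of $\frac14$ in $[-\frac94,\frac94]$, so they take at most $19$ values. We first count its columns by counting faces, in the way that Suk \cite{suk} bounds a shatter function for drawings of $K_n$.

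\begin{lemma}\label{lem:faces}
Any $s\geq1$ rows of $X$ form a matrix with $O(s^3)$ distinct columns, with an absolute implied constant.
\end{lemma}
\begin{proof}
Consider the subdrawing formed by $b_n1$ and the edges $b_pi$, $b_p1$, $b_ni$ for the chosen rows $(p,i)$. It has at most $3s+1$ edges, hence $O(s^2)$ faces, and it has at most $s+1$ angles at $b_n$. Let $k,k'\in[m]$ be vertices outside the subdrawing that lie in the same face, and whose edges leave $b_n$ in the same angle. It suffices to show that $X_p(i,k)=X_p(i,k')$ for each chosen row.

The condition on the angle gives $\sgn(k-i)=\sgn(k'-i)$, which settles the case $p=n$. Let $p\neq n$. Form a closed curve that follows the edge from $k$ almost to $b_n$, moves within the angle to $b_nk'$, follows that edge to $k'$, and returns to $k$ within the face. As the drawing is good, this curve avoids $b_ni$ and $b_n1$. Its signed intersection number with the closed walk $b_p,i,b_n,1$ is zero. So $N_{pn}(i,k)-N_{pn}(1,k)=N_{pn}(i,k')-N_{pn}(1,k')$.
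\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twins}]
Put $\eta:=\eps/54$. If $m<1/\eta$, group the indices by their rotation. So assume that $m\geq1/\eta$.

We first cluster the columns, by the packing argument of Dudley \cite{dudley}. Choose a maximal set of columns of $X$ in which any two differ in more than $\eta^2mn$ rows, and let $L$ be its size. If $L\geq2$, pick $s=\lceil2\eta^{-2}\ln L\rceil$ rows independently and uniformly. Since $\binom L2(1-\eta^2)^s<1$, some choice distinguishes all $L$ columns. So $L=O(s^3)$ by Lemma~\ref{lem:faces}, which bounds $L$ in terms of $\eta$.

For each $k\in[m]$, let $\kappa(k)$ be a chosen column that differs from column $k$ in at most $\eta^2mn$ rows. Put $\tilde X_p(i,k):=X_p(i,\kappa(k))$. In total, the $\tilde X_p$ differ from the $X_p$ in at most $\eta^2m^2n$ entries. Discard the indices $p$ for which $\tilde X_p$ and $X_p$ differ in more than $\eta m^2$ entries. There are at most $\eta n$ of them.

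Define the \emph{type} of $(p,i)$ to be the pair consisting of $\kappa(i)$ and row $i$ of $\tilde X_p$. There are at most $L':=19^LL$ types. For each $p$, count the $i$ for which $(p,i)$ has a given type, and round the count down to a multiple of $\eta m/L'$. Put two remaining indices in the same class if all their rounded counts agree. This gives at most $(L'/\eta+1)^{L'}$ classes, which is bounded in terms of $\eps$.

Let $p\neq q$ be in the same class. There is a permutation $\pi$ of $[m]$ such that $(q,\pi(k))$ and $(p,k)$ have the same type for all but at most $\eta m$ values of $k$. When the types agree, we have for all $i$
\[
\tilde X_p(i,\pi(k))=\tilde X_p(i,k),\qquad\tilde X_q(\pi(k),i)=\tilde X_p(k,i).
\]
Hence for all but at most $5\eta m^2$ pairs $(i,k)$,
\[
(X_p-X_q\T)(i,\pi(k))=(X_p-X_p\T)(i,k).
\]
By Lemma~\ref{lem:additive}, the left side has the form $N_{pq}(i,\pi(k))+y_i+z_k$, except at the $m\leq\eta m^2$ positions with $i=\pi(k)$. The matrix on the right is equivalent to $\frac12S_p$. So $\frac12S_p$ is equivalent to a matrix with at most $c_{pq}+6\eta m^2$ nonzero entries. As $\Phi(\frac12S_p)$ has rank $d$, \eqref{eq:Phi} gives $c_{pq}\geq d-6\eta m^2\geq(1-\eps)d$.
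\end{proof}

\subsection{Sampling from the classes}

A uniformly random set of $\ell$ stars of a nearly optimal drawing has expected $\Delta$ about $\ell d/2$, which is too large for Theorem~\ref{thm:finite}. If instead we take one star from each of $\ell$ blocks of twins, we omit the pairs with many crossings, and this cancels the term of order $\ell d$.

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
Since $\|S_D\|\leq mn$, the two conditions are sufficient by Proposition~\ref{prop:identity}. Conversely, suppose that $\cross(D)=(\frac14+o(1))n^2d$. We claim that
\begin{equation}\label{eq:claim}
\max_{\tau\in Z_m}|\langle F_D,S_\tau\rangle|=o(nd).
\end{equation}

Fix $\eps\in(0,\frac13)$, let $K\geq1$ be as in Proposition~\ref{prop:twins}, and put $\ell:=\lceil K/\eps\rceil$ and $h:=\lfloor n/\ell\rfloor$. List the indices in $[n]$ twin class by twin class, with the exceptional indices last. Cut the list into $\ell$ consecutive blocks of size $h$, leaving fewer than $\ell$ indices unused. For large $n$, at most $K+\eps n/h\leq3\eps\ell$ blocks are not contained in a twin class.

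Pick one index from each block, uniformly and independently, and let $D'$ be the resulting drawing of $K_{m,\ell}$. Two indices in different blocks are both picked with probability $h^{-2}$. Since $\ell$ is fixed and $n/h\to\ell$,
\[
\E[2\cross(D')]\leq\frac{2\cross(D)-(1-3\eps)\ell\,h(h-1)(1-\eps)d}{h^2}\leq\big(\tfrac12\ell^2-(1-4\eps)\ell+o(1)\big)d.
\]
So $\E\Delta(D')\leq5\eps\ell d$ for large $n$. By Theorem~\ref{thm:finite}, concavity of the square root and $\eps\ell\geq1$, every $\tau$ satisfies
\[
\tfrac12|\langle\E F_{D'},S_\tau\rangle|\leq5\eps\ell d+\sqrt{10\eps\ell}\,d\leq9\eps\ell d.
\]
Now $h\,\E F_{D'}$ is the sum of the $F_p$ over the used indices, and $|\langle F_p,S_\tau\rangle|\leq2d$ by \eqref{eq:norm}. Hence $\frac12|\langle F_D,S_\tau\rangle|\leq9\eps nd+\ell d$. As $\eps$ was arbitrary, this proves \eqref{eq:claim}.

By \eqref{eq:claim} and Lemma~\ref{lem:FS}, $\|F_D\|^2=\sum_p\langle F_D,F_p\rangle=o(n^2d)$. Also $\langle F_D,S_D\rangle=o(n^2d)$, so Proposition~\ref{prop:identity} gives $\back(D)\leq2w(D)=o(n^2d)$.
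\end{proof}

\section{The complete graph}\label{sec:complete}

In this section, $D$ is a good drawing of $K_n$ on the vertex set $[n]$. Note that $\chi(p,i,k)$ is skew-symmetric in $i,k$, that $\sum_k\chi(p,i,k)=0$, and that $\chi$ vanishes on only $O(n^2)$ triples.

\subsection{Doubling the vertices}

We construct a drawing $\hat D$ of $K_{n,n}$. In a small round disc around each vertex $p$, take two generic points, labelled $p$ and $b_p$, and join them by a segment. Replace each edge $pi$ by two edges $b_pi$ and $b_ip$ that follow it closely and are straight inside the discs. At each end, attach the two copies so that they do not cross in the disc. This can be done while letting them cross at most once in between.

The drawing $\hat D$ is good, and $\cross(\hat D)=4\cross(D)+O(n^3)$. From now on $m=n$, and $F_p$, $S_p$, $N_{pq}$, $c_{pq}$ refer to $\hat D$. For distinct $p,i,q,k$, the entry $N_{pq}(i,k)$ is the sign with which $qk$ crosses $pi$ in $D$. The rotation $\gamma(b_p)$ is $\rho_p$ with $p$ inserted. So for each $p$ we have $F_p(i,k)=\chi(p,i,k)$ for all but $O(n)$ pairs $(i,k)$.

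Suppose that $D$ is asymptotically optimal. Then so is $\hat D$, and Theorem~\ref{thm:bip} gives
\begin{equation}\label{eq:balK}
\sum_{i,k}\Big|\sum_p\chi(p,i,k)\Big|=o(n^3).
\end{equation}
It also gives $N_{pq}(i,k)=\chi(p,i,k)$ for all but $o(n^4)$ quadruples with $N_{pq}(i,k)\neq0$. The sign of a crossing changes if we reverse one edge or exchange the two edges. So all but $o(n^4)$ of these quadruples satisfy \eqref{eq:rule}, as well as
\begin{equation}\label{eq:fwdK}
N_{pq}(i,k)=F_p(i,k)=\chi(i,k,p)=\chi(k,q,i).
\end{equation}

\subsection{Orienting the triples}

If we could put $q=p$ in \eqref{eq:fwdK}, it would relate the three signs in Theorem~\ref{thm:comp}(a). A twin of $p$ serves the same purpose. We use the following observation.

\begin{lemma}\label{lem:round}
Let $\sigma\in Z_n$, $\eta>0$, and let $G$ be an $n\times n$ matrix with entries in $\{0,\pm\frac12,\pm1\}$. If $\langle G,S_\sigma\rangle\geq2d-\eta n^2$, then $G$ and $F_\sigma$ differ in $O(\sqrt\eta\,n^2+n)$ entries.
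\end{lemma}
\begin{proof}
By \eqref{eq:norm}, $2d-\langle G,S_\sigma\rangle=\sum_{i,k}|S_\sigma(i,k)|\,(1-G(i,k)F_\sigma(i,k))$, and all terms are nonnegative. Only $O(\sqrt\eta\,n^2+n)$ positions have $|S_\sigma(i,k)|<\sqrt\eta$. Any other position where $G$ and $F_\sigma$ differ contributes at least $\sqrt\eta/2$.
\end{proof}

\begin{proposition}\label{prop:alt}
If $D$ is asymptotically optimal, then condition (a) of Theorem~\ref{thm:comp} holds.
\end{proposition}
\begin{proof}
Fix $\eps\in(0,1)$ and take twin classes of $\hat D$ as in Proposition~\ref{prop:twins}. Below, $n$ is sufficiently large and the constants in $O(\cdot)$ are absolute. Call an ordered pair $(p,q)$ with $p\neq q$ \emph{bad} if \eqref{eq:fwdK} fails for more than $\eps n^2$ nonzero entries of $N_{pq}$. There are $o(n^2)$ bad pairs.

\emph{Step 1: there are essentially at most $K$ rotations.} Suppose that $p\neq q$ are twins and $(p,q)$ is not bad. Then $w_{pq}\leq2\eps n^2$, so $\langle F_p,S_q\rangle\geq2d-O(\eps n^2)$ by \eqref{eq:pair}. By Lemma~\ref{lem:round}, $F_p$ and $F_q$ differ in $O(\eps^{1/2}n^2)$ entries.

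In each twin class, choose a representative $q$ that minimizes the number of $p$ in the class with $(p,q)$ bad. This number is at most the square root of the number of bad pairs, so it is $o(n)$. We can therefore assign to each $k\in[n]$ the rotation $\tau(k)\in Z_n$ of one of the at most $K$ representatives, such that
\begin{equation}\label{eq:rep}
\chi(k,p,i)=F_{\tau(k)}(p,i)
\end{equation}
for all but $O(\eps^{1/2}n^3)$ triples $(k,p,i)$.

\emph{Step 2: refining the classes.} Discard the $O(\eps^{1/4}n)$ indices $p$ for which \eqref{eq:rep} fails for more than $\eps^{1/4}n^2$ pairs $(k,i)$. Cut the rotation of each representative into $\lceil1/\eps\rceil$ arcs of length at most $\eps n+1$, and refine the twin classes by all these partitions. If $p,q$ are in the same refined class, then rows $p$ and $q$ of each $F_{\tau(k)}$ differ in $O(\eps n)$ entries. Hence
\begin{equation}\label{eq:close}
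\chi(k,q,i)=\chi(k,p,i)\quad\text{for all but $O(\eps^{1/4}n^2)$ pairs }(k,i).
\end{equation}
Call $q\neq p$ a \emph{partner} of $p$ if it is in the same refined class and $(p,q)$ is not bad. Within one class, any two indices without a partner form a bad pair. The number of refined classes is bounded in terms of $\eps$, so only $o(n)$ of their members lack a partner. Thus all but $O(\eps^{1/4}n)$ indices $p\in[n]$ have a partner.

\emph{Step 3: comparing the three signs.} Define the skew-symmetric matrix
\[
G_p(i,k):=\tfrac12\big(\chi(i,k,p)+\chi(k,p,i)\big).
\]
Its $i$-th row sum is $\frac12\sum_k\chi(k,p,i)$. So by \eqref{eq:balK}, for all but $o(n)$ indices $p$, the absolute values of the row sums of $G_p$ add up to at most $\eps n^2$. Let $p$ be such an index, and suppose that it has a partner $q$. By \eqref{eq:fwdK} and \eqref{eq:close}, $G_p$ agrees with all but $O(\eps^{1/4}n^2)$ of the $c_{pq}$ nonzero entries of $N_{pq}$. Therefore
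\[
\langle N_{pq}-N_{pq}\T,G_p\rangle=2\langle N_{pq},G_p\rangle\geq2d-O(\eps^{1/4}n^2).
\]
By \eqref{eq:sym}, the skew-symmetric matrix $N_{pq}-N_{pq}\T-\frac12(S_p+S_q)$ is equivalent to $0$. So its entries have the form $y_i-y_k$, and normalizing $y_1=0$ gives $|y_i|\leq3$. Its inner product with $G_p$ is thus $O(\eps n^2)$. Since $\langle S_q,G_p\rangle\leq2d$, we conclude that
\[
\langle S_p,G_p\rangle\geq2d-O(\eps^{1/4}n^2).
\]
By Lemma~\ref{lem:round}, $G_p$ and $F_p$ differ in $O(\eps^{1/8}n^2)$ entries. Summing over $p$, we find that $G_p(i,k)=\chi(p,i,k)=\pm1$ for all but $O(\eps^{1/8}n^3)$ triples. This equality forces $\chi(p,i,k)=\chi(i,k,p)=\chi(k,p,i)$. As $\eps$ was arbitrary, (a) follows.
\end{proof}

\subsection{Counting the spherical crossings}

\begin{lemma}\label{lem:count}
If condition (a) of Theorem~\ref{thm:comp} holds, then $(\frac18+o(1))n^4$ quadruples $(p,i,q,k)$ satisfy \eqref{eq:rule}.
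\end{lemma}
\begin{proof}
Choose $p,i,q,k$ uniformly and independently. The four terms in \eqref{eq:rule} are
\[
\xi_1=\chi(p,i,k),\qquad\xi_2=\chi(p,q,i),\qquad\xi_3=\chi(q,k,p),\qquad\xi_4=\chi(q,i,k).
\]
With probability $1-o(1)$ they all lie in $\{\pm1\}$. So the probability that they are equal is
\[
\tfrac18\,\E\Big[1+\sum_{j<j'}\xi_j\xi_{j'}+\xi_1\xi_2\xi_3\xi_4\Big]+o(1).
\]
Let $\phi$ be a bounded function of $(p,i,q,k)$ that does not depend on one of the three arguments of $\xi_j$. By (a), we can move that argument to the last position at a cost of $o(1)$, and then average over it. This gives $\E[\xi_j\phi]=o(1)$. In particular, $\E[\xi_j\xi_{j'}]=o(1)$ for $j\neq j'$.

For the last term, write $F=F_{\rho_p}$ and $S=S_{\rho_p}$. If $F(q,i)$, $F(i,k)$, $F(k,q)$ are nonzero, their majority sign is $[q,i,k]_{\rho_p}$. The product of three signs equals their sum minus twice their majority. So by (a) and \eqref{eq:orient}, with probability $1-o(1)$,
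\[
-\xi_1\xi_2\xi_3=F(q,i)F(i,k)F(k,q)=(F-2S)(q,i)+(F-2S)(i,k)+(F-2S)(k,q).
\]
Each term on the right omits one argument of $\xi_4$. Hence $\E[\xi_1\xi_2\xi_3\xi_4]=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
The number of quadruples for which $pi$ crosses $qk$ is $8\cross(D)$, and $8H(n)=(\frac18+o(1))n^4$. So (a) and (b) imply asymptotic optimality, by Lemma~\ref{lem:count}.

Conversely, let $D$ be asymptotically optimal. Then (a) holds by Proposition~\ref{prop:alt}. There are $(\frac18+o(1))n^4$ crossing quadruples, and we saw that all but $o(n^4)$ of them satisfy \eqref{eq:rule}. By Lemma~\ref{lem:count}, only $o(n^4)$ other quadruples satisfy \eqref{eq:rule}. This is (b).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{twopage} B.~M. \'Abrego, O. Aichholzer, S. Fern\'andez-Merchant, P. Ramos and G. Salazar, The 2-page crossing number of $K_n$, arXiv:1206.5669.

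\bibitem{amrs} A. Arroyo, D. McQuillan, R.~B. Richter and G. Salazar, Convex drawings of the complete graph: topology meets geometry, arXiv:1712.06380.

\bibitem{om} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White and G.~M. Ziegler, \emph{Oriented Matroids}, 2nd ed., Cambridge University Press, 1999.

\bibitem{bp} D. Brosch and S. Polak, New lower bounds on crossing numbers of $K_{m,n}$ from semidefinite programming, arXiv:2206.02755.

\bibitem{dudley} R.~M. Dudley, Central limit theorems for empirical measures, \emph{Ann. Probab.} 6 (1978), 899--929.

\bibitem{dgos} Z. Dvir, A. Garg, R. Oliveira and J. Solymosi, Rank bounds for design matrices with block entries and geometric applications, \emph{Discrete Analysis} (2018).

\bibitem{forster} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002), 612--625.

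\bibitem{gp} J.~E. Goodman and R. Pollack, Proof of Gr\"unbaum's conjecture on the stretchability of certain arrangements of pseudolines, \emph{J. Combin. Theory Ser. A} 29 (1980), 385--390.

\bibitem{hms} C. Hern\'andez-V\'elez, C. Medina and G. Salazar, The optimal drawings of $K_{5,n}$, arXiv:1210.1988.

\bibitem{kn} G. Kempf and L. Ness, The length of vectors in representation spaces, in: \emph{Algebraic Geometry}, Lecture Notes in Math. 732, Springer, 1979, 233--243.

\bibitem{klerk} E. de Klerk, J. Maharry, D.~V. Pasechnik, R.~B. Richter and G. Salazar, Improved bounds for the crossing numbers of $K_{m,n}$ and $K_n$, \emph{SIAM J. Discrete Math.} 20 (2006), 189--202.

\bibitem{regular} E. de Klerk, D.~V. Pasechnik and A. Schrijver, Reduction of symmetric semidefinite programs using the regular $*$-representation, \emph{Math. Program.} 109 (2007), 613--624.

\bibitem{moon} J.~W. Moon, On the distribution of crossings in random complete graphs, \emph{J. Soc. Indust. Appl. Math.} 13 (1965), 506--510.

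\bibitem{oaibip} OpenAI, The crossing number of complete bipartite graphs, preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem{oaicomp} OpenAI, The crossing number of complete graphs, preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem{salazar} G. Salazar, The proof of the Harary--Hill conjecture: a detailed exposition and an extension to rotation systems, arXiv:2611.03515.

\bibitem{suk} A. Suk, Disjoint edges in complete topological graphs, \emph{Discrete Comput. Geom.} 49 (2013), 280--286.

\bibitem{tutte} W.~T. Tutte, Toward a theory of crossing numbers, \emph{J. Combin. Theory} 8 (1970), 45--53.

\end{thebibliography}
\end{document}
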